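# THE POWER PENALTY OF PER-ANTENNA CONSTRAINTS IN DOWNLINK BEAMFORMING WITH UNIFORM ARRAYS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how much power is lost when a sum-power constraint is replaced by equal per-antenna constraints in linear downlink beamforming with SINR targets. By the duality of Yu and Lan, this penalty is also the factor by which uncertain noise is worse than white noise in the dual uplink. We consider far-field users served by a uniform $n_1\times\cdots\times n_d$ array. We find the worst-case penalty over all spatial frequencies, path gains and targets, up to constants that depend only on $d$. For $K$ line-of-sight users it is $\prod_i\min(n_i,K)$, which is $K$ for a large linear array and $K^2$ for a large planar array. With up to $L\ge2$ paths per user it jumps to $\prod_i\min(n_i,K^2L^2)$. The line-of-sight upper bound is quadratically smaller than the one given by the Nikolskii inequality for exponential sums. It is attained by solving a single white-noise uplink problem on a shortened array.

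## 1. INTRODUCTION

The amplifiers of an antenna array cannot lend power to one another. Yu and Lan [1] showed how to design optimal downlink beamformers under this restriction. Under a sum-power constraint, the downlink is dual to an uplink with white noise [2]-[4]. Under per-antenna constraints, they proved that the dual uplink has the worst diagonal noise of a given total power. Their theorem computes the optimum for any one channel, but it does not say how far this optimum can lie from the sum-power optimum. The ratio of the two, which we call the penalty, measures how much their design could be improved by pooling the amplifiers.

For arbitrary channels and $N$ antennas, the worst-case penalty is trivially $N$, since a user may hear only one antenna. In this paper, we consider far-field channels of uniform arrays, where the question is more delicate. A line-of-sight user hears all antennas equally well, and served alone it incurs no penalty. Any penalty is therefore created by interference. We show that for $K$ such users its worst-case order is $K$ per array axis, until it saturates at the length of that axis. A second path per user raises this order to $K^2$.

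Earlier work gives the single-user per-antenna optimum in closed form [5], and shows that the pseudo-inverse need not be the best zero-forcing precoder under per-antenna constraints [6]. Closest to our setting, [7] models the distribution of zero-forcing power across a uniform linear array in pure line of sight. The strongest worst-case estimate that we know of comes from approximation theory. A sum $f$ of $\kappa$ harmonics satisfies the Nikolskii inequality $\|f\|_{L_\infty[0,1]}\le C\kappa\|f\|_{L_2[0,1]}$. This is due to Kós [8]. Erdélyi [9] records Denisov's constant $C=\pi/2$, and observes that the order is sharp because polynomials are limits of such sums. A discrete form of the inequality bounds the penalty for $L$ paths per user by $O(K^2L^2)$ per axis. We show that this bound is tight for $L\ge2$ and is off by a factor of order $K$ per long axis for $L=1$.

Our approach to $L=1$ is to prove, in the dual uplink, that deleting a fraction of order $1/K$ of the aperture at most doubles the sum power. The freed antennas are then used to spread the power. The argument uses three familiar facts: the conjugate symmetry of optimal weights on a uniform array, the identity that assigns the load $\gamma/(1+\gamma)$ to a user with SINR $\gamma$ [10], and pattern multiplication [11]. The new ingredient is a locality inequality, which says that deleting antennas at one edge hardly changes the optimal receiver away from that edge.

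## 2. POWER PENALTY OF PER-ANTENNA CONSTRAINTS

Consider antennas at the points of $\Omega=\prod_{i=1}^d\{0,\dots,n_i-1\}$, and let $N=\prod_i n_i$. Linear and planar arrays have $d=1$ and $d=2$. The steering vector with spatial frequency $\theta\in\mathbb R^d$ is $a(\theta)=(e^{\mathrm i\theta\cdot x})_{x\in\Omega}$, and all $\theta$ are allowed. Vectors are extended by zero to $\mathbb Z^d$. We write $\|v\|$ for the Euclidean norm and $\hat v(\theta)=\sum_x v(x)e^{-\mathrm i\theta\cdot x}$ for the response of $v$.

A single-antenna user has at most $L$ paths if its channel $h_k$ is a linear combination of $L$ steering vectors. Line of sight means $L=1$. With unit noise power and targets $\gamma_k>0$, the beamformers must satisfy

$$|h_k^Hw_k|^2\ \ge\ \gamma_k\Big(\sum_{j\ne k}|h_k^Hw_j|^2+1\Big)\qquad\text{for all }k. \tag{1}$$

For feasible targets, define

$$P=\min\sum_k\|w_k\|^2,\qquad \alpha=\min\ \max_{x\in\Omega}\sum_k|w_k(x)|^2,\qquad \rho=\frac{N\alpha}{P}, \tag{2}$$

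where both minima are subject to (1). Here $\alpha$ is the optimum of [1] with equal budgets, and $N\alpha$ is the total amplifier rating. The penalty $\rho$ lies between $1$ and $N$.

Let $\mathcal P(Q)$ be the least total uplink power that meets the targets under noise covariance $Q$. Sum-power duality [2]-[4] states that the downlink and the white-noise uplink have the same feasible targets, and that $P=\mathcal P(I)$. Theorem 1 of [1] states that $\alpha$ is the maximum of $\mathcal P(Q)$ over diagonal $Q\succeq0$ with $\mathrm{tr}\,Q\le1$. Hence $\rho$ is the largest value of $\mathcal P(Q)/\mathcal P(I)$ over diagonal noises of trace $N$.

Let $\rho^*(K,L)$ be the supremum of $\rho$ over all feasible instances on $\Omega$ with at most $K$ users and at most $L$ paths per user. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $d$.

**Theorem 1** *For every array size and every $K\ge1$,*

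$$\rho^*(K,1)\ \asymp\ \prod_{i=1}^d\min(n_i,K), \tag{3}$$

$$\rho^*(K,L)\ \asymp\ \prod_{i=1}^d\min(n_i,K^2L^2)\qquad\text{for every }L\ge2. \tag{4}$$

The lower bounds are proved in this section and the upper bounds in Section 3. In our examples, the beam of one weak user must avoid several strong users.

**Lemma 1** *Let $g_1,\dots,g_K\in\mathbb C^N$. Suppose that $g_1$ has distance $\delta>0$ from $E=\mathrm{span}(g_2,\dots,g_K)$, and let $r\in g_1+E$. Then there is a sequence of feasible instances, whose channels are multiples of some of the $g_k$, along which*

$$\liminf\rho\ \ge\ N\delta^2/\|r\|_1^2 .$$

*Proof:* Discard vectors until $g_2,\dots,g_K$ form a basis of $E$. Give every user the target $\gamma$, set $h_1=\sqrt\gamma\,g_1$ and $h_k=\gamma g_k$ for $k\ge2$, and let $\gamma\to\infty$. Zero-forcing beams with $g_1^Hw_1=1$ and $g_k^Hw_k=\gamma^{-1/2}$ satisfy (1). Therefore $P\le\delta^{-2}+O(1/\gamma)$.

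Now take beams that attain $\alpha$. They stay bounded, because $\alpha\le P$. The constraints (1) give $|g_1^Hw_1|\ge1$, and $|g_k^Hw_1|\le\gamma^{-1/2}|g_k^Hw_k|\to0$ for $k\ge2$. Thus $1-o(1)\le|r^Hw_1|\le\|r\|_1\sqrt\alpha$. $\square$

As an illustration, take a linear array with $K=N\ge2$. Place the strong users at the frequencies $2\pi j/(N-1)$ and the weak user at $\pi/(N-1)$. Then $E$ consists of the vectors whose two end entries agree, so the weak user can be served only from the two end antennas. With $r=(1,0,\dots,0,-1)$, Lemma 1 gives $\rho^*(N,1)\ge N/2$. The general construction similarly drives power into two opposite corners of the array.

*Proof of the lower bounds in Theorem 1:* Axes with $n_i=1$ can be ignored, so assume that all $n_i\ge2$. For odd $m$, let

$$\Lambda(y)=\frac{\sin(m\arcsin y)}{my}.$$

This is an even polynomial of degree $m-1$, whose even powers are the classical kernels of Jackson type. It satisfies

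$$|\Lambda(y)|\le\min\Big(1,\frac1{m|y|}\Big)\ \text{ for }|y|\le1,\qquad \Lambda(y)\ge\frac2\pi\ \text{ for }|y|\le\frac1m. \tag{5}$$

We also need a summation bound. If $\tau>0$ and $\phi(x)\ge x_i/(dn_i)$ for every $i$, then

$$\sum_{x\in\Omega}(1+\tau\phi(x))^{-2d}\le\prod_i\sum_{x_i\ge0}\Big(1+\frac{\tau x_i}{dn_i}\Big)^{-2}\le\prod_i\Big(1+\frac{dn_i}\tau\Big). \tag{6}$$

*Line of sight.* If $K<2d+2$, the bound $\rho\ge1$ suffices. Otherwise let $m$ be the largest odd integer with $(2d+2)m\le K$, so that $m\asymp K$. Put

$$s_i=\max\big(1,\lfloor n_i/(2m)\rfloor\big),\qquad t_i=n_i-s_i,\qquad \phi(x)=\frac1d\sum_i\frac{x_i}{t_i}.$$

Let $A=\prod_i\{0,\dots,s_i-1\}$ and $V=|A|$. Since $s_i\le n_i/2$, the boxes $A$ and $A+t$ are disjoint subsets of $\Omega$. Moreover $\phi(x+t)=\phi(x)+1$, and $0\le\phi\le1+1/m$ on $\Omega$.

Let $D=(2d+2)(m-1)+1$. Take $g_1=a(0)$. The other $g_k$ are the steering vectors $e^{\mathrm i\pi l\phi(x)}$ with $l$ odd and $|l|\le D$. This uses $D+2\le K$ users. Each $g_k$ with $k\ge2$ changes sign under translation by $t$. The indicator of $A\cup(A+t)$ is therefore orthogonal to $E$. Its squared norm and its inner product with $g_1$ both equal $2V$, so $\delta^2\ge2V$.

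Next, define

$$\psi(y)=\frac{\int_0^y\Lambda^{2d+2}}{\int_0^1\Lambda^{2d+2}},\qquad r(x)=1-\psi(\sin\pi\phi(x)).$$

The polynomial $\psi$ is odd and has degree $D$, so $r\in g_1+E$. We have $|\psi|\le1$ on $[-1,1]$. By (5), the denominator is $\gtrsim1/m$, and $0\le1-\psi(y)\lesssim(1+my)^{-2d}$ on $[0,1]$.

Write $x^*=(n_i-1-x_i)_i$, and note that $\phi(x^*)\le1+1/m-\phi(x)$. We claim that

$$|r(x)|\ \lesssim\ (1+m\phi(x))^{-2d}+(1+m\phi(x^*))^{-2d}.$$

When $\phi(x)\le1$, this follows from $\sin\pi\phi\ge2\min(\phi,1-\phi)$. When $\phi(x)>1$, it follows from $|r|\le2$ and $m\phi(x^*)\le1$. Now (6) gives $\|r\|_1\lesssim V$. By Lemma 1,

$$\rho^*(K,1)\gtrsim N/V\ge\prod_i\min(n_i,2m).$$

*Multipath.* Let $\kappa=K(L-1)+1\ge KL/2$. As before, we may assume $\kappa\ge2d$. Let $m$ be the largest odd integer with $2dm\le\kappa$. This time put

$$\phi(x)=\frac1d\sum_i\frac{x_i}{n_i},\qquad f(x)=\Lambda\big(\sqrt{\phi(x)}\big)^{4d},\qquad V=\prod_i\max(1,n_i/m^2).$$

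The function $f\ge0$ is a polynomial in $\phi$ of degree less than $\kappa$. By (5) and (6) with $\tau=m^2$, we have $\|f\|_1\lesssim V$. At least $V$ points satisfy $x_i\le n_i/m^2$ for all $i$, and $f\gtrsim1$ at these points. Hence $\|f\|^2\gtrsim V$.

As in [9], replace $\phi$ in this polynomial by $(e^{\mathrm i\epsilon\phi}-1)/(\mathrm i\epsilon)$. The result is a combination $r=\sum_{l=0}^{\kappa-1}c_la_l$ of the steering vectors $a_l=e^{\mathrm i\epsilon l\phi}$, and it tends to $f$ as $\epsilon\to0$. Fix $\epsilon$ so small that $\|r\|_1\lesssim V$, $\|r\|^2\gtrsim V$ and $r^Ha_0\ne0$.

It remains to distribute the paths among the users. Split $\{1,\dots,\kappa-1\}$ into $K$ groups of size $L-1$, and let $r_k$ be the sum of $c_la_l$ over group $k$. Set

$$g_k=r_k-\frac{r^Hr_k}{r^Ha_0}\,a_0\quad(k\ge2),\qquad g_1=r-\sum_{k\ge2}g_k .$$

Each $g_k$, including $g_1$, equals $r_k$ plus a multiple of $a_0$, so it has at most $L$ paths. Also $r\in g_1+E$ and $r\perp E$, so $\delta=\|r\|$. Lemma 1 gives $\rho^*(K,L)\gtrsim N/V=\prod_i\min(n_i,m^2)$, and $m\asymp KL$. $\square$

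Note that an upper bound independent of $N$ must use the uniform spacing. Place antennas on a line at $1,2,4,6,\dots,2(N-1)$, and take two line-of-sight users at the frequencies $0$ and $\pi$. Lemma 1 applies with $r=(2,0,\dots,0)$ and $\delta^2=4(N-1)/N$. The worst-case penalty for this array is thus at least $N-1$.

## 3. MATCHING BEAMFORMERS VIA DUALITY

For line-of-sight users we prove a bound that is stronger than (3) requires. It depends on the users only through their total load

$$B=\sum_k\beta_k<K,\qquad\text{where }\ \beta_k=\frac{\gamma_k}{1+\gamma_k}.$$

**Theorem 2** *Let $c=10^{-8}$. Consider line-of-sight users on $\Omega$ with any feasible targets. If each axis is shortened by $s_i=\lfloor cn_i/(1+B)\rfloor$, the targets remain feasible with sum power at most $2^dP$. Furthermore,*

$$\rho\ \le\ 2^d\prod_{i=1}^d\min\Big(n_i,\frac{1+B}{c}\Big). \tag{7}$$

The proof rests on a property of uplink receivers. Given frequencies $\theta_j$ and weights $\mu_j\ge0$, let

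$$R(v)=\sum_j\mu_j|\hat v(\theta_j)|^2,\qquad T=I+\sum_j\mu_ja(\theta_j)a(\theta_j)^H,\qquad b=\mathrm{tr}(I-T^{-1}).$$

Write $n=n_1$ and $\Omega_p=\{x\in\Omega:x_1\ge p\}$. Fix a frequency $\theta_0$. Let $u_p$ minimize $\|v\|^2+R(v)$ among vectors supported on $\Omega_p$ with $\hat v(\theta_0)=1$. The following lemma is proved in the appendix.

**Lemma 2** *If $s\ge0$ is an integer with $s(1+b)\le cn$, then*

$$\tfrac12\|u_s\|^2+R(u_s)\ \le\ \|u_0\|^2+R(u_0).$$

*Proof of Theorem 2:* Write $h_k=c_ka(\theta_k)$. Let $\lambda_k$ be optimal powers for the white-noise uplink, so that $\sum_k\lambda_k=P$, and put $\mu_k=\lambda_k|c_k|^2$. A receiver $v$ with $\hat v(\theta_k)=1$ meets target $k$ if and only if

$$\|v\|^2+R(v)\le\mu_k/\beta_k. \tag{8}$$

The minimum of the left side is $1/(a(\theta_k)^HT^{-1}a(\theta_k))$. It must equal the right side, since otherwise $\lambda_k$ could be lowered without harming any user. Consequently

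$$b=\sum_k\mu_k\,a(\theta_k)^HT^{-1}a(\theta_k)=B.$$

If all uplink powers are doubled, (8) becomes $\frac12\|v\|^2+R(v)\le\mu_k/\beta_k$. By Lemma 2 with $\theta_0=\theta_k$, every user has a receiver supported on $\Omega_{s_1}$ that meets this condition. By sum-power duality, the downlink on $\Omega_{s_1}$ is feasible with power at most $2P$. The load is unchanged, so the argument can be repeated along the other axes. Translating the resulting array affects no SINR. This proves the first assertion.

To prove (7), construct beamformers as follows:

1. Solve the white-noise uplink problem on the shortened array $\prod_i\{0,\dots,n_i-s_i-1\}$.
2. Convert the solution into downlink beams $w_k$, which have total power at most $2^dP$.
3. With $Y=\prod_i\{0,\dots,s_i\}$, transmit on $\Omega$ using
$$w_k'(x)=\frac1{|Y|}\sum_{y\in Y}e^{\mathrm i\theta_k\cdot y}\,w_k(x-y).$$

Step 3 multiplies $\hat w_k(\theta)$ by $|Y|^{-1}\sum_ye^{\mathrm i(\theta_k-\theta)\cdot y}$. This factor equals one at $\theta_k$ and has modulus at most one everywhere. Signal powers are preserved and interference does not increase, so (1) holds. By the Cauchy-Schwarz inequality, $|w_k'(x)|^2\le\|w_k\|^2/|Y|$. Hence $\rho\le2^d\prod_in_i/(s_i+1)$, which implies (7). $\square$

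Since $B<K$, this completes the proof of (3).

The dependence on the load in (7) is also tight, even when all targets are small. With $\Sigma=\sum_jw_jw_j^H$, constraint (1) reads $|h_k^Hw_k|^2\ge\beta_k(h_k^H\Sigma h_k+1)$. Replace user $k$ by $q$ copies of load $\beta_k/q$. The copies can all use the beam $w_k/\sqrt q$. Conversely, if their beams are the columns of $W$, choose a unit vector $\xi$ with $|h_k^HW\xi|=\|W^Hh_k\|$. The single beam $W\xi$ then serves user $k$, and $W\xi\xi^HW^H\preceq WW^H$. So $P$, $\alpha$ and $B$ are unchanged. Splitting the users of Section 2 therefore gives penalties $\gtrsim\prod_i\min(n_i,K)$ with load at most $K$ and arbitrarily small targets.

The constant $c$ is very conservative. For zero-forcing beams a practical constant is available, through a second lemma that is also proved in the appendix.

**Lemma 3** *Let $n>2k$. Suppose that some vector on $\Omega$ has unit response at $\theta_0$ and nulls at $k-1$ given frequencies. Then so does some vector on $\Omega_1$. The least-norm such vectors, $z_0$ on $\Omega$ and $z_1$ on $\Omega_1$, satisfy*

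$$\|z_1\|\le\frac{n+k}{n-k}\,\|z_0\|.$$

Consider $K$ linearly independent line-of-sight channels, and restrict both minima in (2) to zero-forcing beams. On each axis of length $n>16K$, delete $s=\lfloor n/(4K)\rfloor$ layers, one at a time. Before each deletion, the length $n'$ satisfies $n'-K\ge n-s+1-K\ge3n/4$. The deletion multiplies the power by at most $e^{4K/(n'-K)}$, so the whole axis costs at most $e^{4/3}<4$. Step 3 preserves nulls, and $n/(s+1)\le4K$. The zero-forcing penalty is therefore at most $\prod_i\min(n_i,16K)$.

Lemma 3 also yields the discrete form of the Nikolskii inequality needed for multipath channels.

*Proof of the upper bound in (4):* Let $f$ be a combination of $\kappa$ distinct steering vectors of a linear array of length $n$. We first show that

$$|f(0)|^2\le\frac{4\kappa^2}{n}\|f\|^2. \tag{9}$$

This is trivial if $n\le2\kappa$. Otherwise, apply Gram-Schmidt orthogonalization to the steering vectors. The $k$th vector produced is proportional to the vector $z_0$ of Lemma 3, with unit response at the $k$th frequency and nulls at the earlier ones. We have $z_1(0)=0$ and $z_1-z_0\perp z_0$. So $|z_0(0)|$ is at most the distance from $z_0$ to the line spanned by $z_1$, which gives

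$$\frac{|z_0(0)|^2}{\|z_0\|^2}\le1-\frac{\|z_0\|^2}{\|z_1\|^2}\le\frac{4k}n .$$

Summing over $k\le\kappa$ and using the Cauchy-Schwarz inequality proves (9).

Every antenna is an endpoint of a subarray of length at least $n/2$. Hence $|f(x)|^2\le\min(1,8\kappa^2/n)\|f\|^2$ for all $x$. In $d$ dimensions, applying this along each axis in turn gives

$$|f(x)|^2\le\|f\|^2\prod_i\min(1,8\kappa^2/n_i).$$

The sum-power optimal beams lie in the span of the channels, because projecting onto that span preserves (1). Each of them therefore obeys this inequality with $\kappa=KL$. Summing over the users gives $\rho\le\prod_i\min(n_i,8K^2L^2)$. $\square$

## 4. CONCLUSION

This paper finds the worst-case order of the per-antenna power penalty for linear beamforming from uniform arrays with equal amplifier ratings. Until it saturates at the axis length, the penalty per axis has order $K$ for line-of-sight users and order $K^2L^2$ for users with up to $L\ge2$ paths. In particular, replacing the uncertain noise of [1] by white noise can underestimate the required rating by an unbounded factor, even when every user hears all antennas equally well. The lower bounds use very unequal path gains. The best constants, and the worst case under equal gains, are not determined here.

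## 5. APPENDIX

This appendix proves Lemmas 2 and 3. Multiplying all vectors by $e^{-\mathrm i\theta_0\cdot x}$, we may assume $\theta_0=0$. Write $\|v\|_T^2=\|v\|^2+R(v)$, with inner product $\langle\cdot,\cdot\rangle_T$, and let $M_p=\|u_p\|_T^2$. Optimality of $u_p$ means that $\langle u_p,v\rangle_T=M_p\hat v(0)$ for all $v$ supported on $\Omega_p$. It follows that

$$\|u_q-u_p\|_T^2=M_q-M_p\qquad(q\ge p). \tag{10}$$

**Symmetry.** Let $\ell_p=(n-1+p)/2$ be the first coordinate of the center of $\Omega_p$. Define the conjugate reflection

$$(J_pv)(x)=\overline{v(2\ell_p-x_1,\ n_2-1-x_2,\ \dots,\ n_d-1-x_d)}.$$

It preserves $\|v\|$, every $|\hat v(\theta)|$, the condition $\hat v(0)=1$, and support in $\Omega_p$. By uniqueness of the minimizer, $J_pu_p=u_p$.

Let $T_p$ be the principal submatrix of $T$ on $\Omega_p$. Put $G_p=I-T_p^{-1}\succeq0$ and $b_p=\mathrm{tr}\,G_p$, so that $b_0=b$. The entry $[T_p^{-1}]_{x,x}$ is the maximum of $|v(x)|^2/\|v\|_T^2$ over $v$ supported on $\Omega_p$. The diagonal of $G_p$ is therefore also symmetric under the reflection. Thus

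$$\sum_xx_1|u_p(x)|^2=\ell_p\|u_p\|^2,\qquad \sum_{x\in\Omega_p}x_1[G_p]_{x,x}=\ell_pb_p. \tag{11}$$

**Locality.** For $1\le p<n$, define $X_p(v)=\ell_p^{-1}\sum_{x\in\Omega_p}x_1|v(x)|^2$. Let $\{f_j\}$ be any $T$-orthonormal basis of the $T$-orthogonal complement of $\mathbb C^{\Omega_p}$ in $\mathbb C^\Omega$. The outer products of a $T$-orthonormal basis of $\mathbb C^\Omega$ sum to $T^{-1}$, and likewise for $T_p$. Hence

$$\sum_jf_jf_j^H=T^{-1}-(T_p^{-1}\oplus0). \tag{12}$$

There are $|\Omega|-|\Omega_p|$ vectors $f_j$, and the trace of (12) is $|\Omega|-|\Omega_p|-(b-b_p)$. Therefore $\sum_jR(f_j)=b-b_p$.

On $\Omega_p$, the diagonal of (12) is $[G_p]_{x,x}-[G_0]_{x,x}$. By (11),

$$\ell_p\sum_jX_p(f_j)=\ell_pb_p-\ell_0b+\sum_{x\in\Omega\setminus\Omega_p}x_1[G_0]_{x,x}\le\ell_pb_p-\ell_0b+(p-1)b.$$

Combining these relations, and using $\ell_p-\ell_0=p/2$ and $\ell_p\ge n/2$, we obtain $\sum_j(X_p(f_j)+R(f_j))\le(3p-2)b/n$. Any $T$-unit vector of the complement can serve as $f_1$. So every $v$ in the complement satisfies

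$$X_p(v)+R(v)\le\frac{(3p-2)b}{n}\|v\|_T^2. \tag{13}$$

We now transfer (13) to $e_p=u_p-u_0$. Add the term $\mu|\hat v(0)|^2$ to $R$. This leaves $u_0$ and $u_p$ unchanged and adds $\mu$ to $M_0$ and $M_p$. It raises $b$ by at most one, because $T^{-1}$ decreases by a rank-one matrix that is at most $I$. For the modified form, the vector

$$v_\mu=\frac{M_0+\mu}{M_p+\mu}\,u_p-u_0$$

is orthogonal to $\mathbb C^{\Omega_p}$. As $\mu\to\infty$, we have $v_\mu\to e_p$ and $\mu|\hat v_\mu(0)|^2\to0$. Passing to the limit in (13) gives, for the original form,

$$X_p(e_p)+R(e_p)\le\varepsilon_p\|e_p\|_T^2,\qquad \varepsilon_p=\frac{(3p-2)(1+b)}n. \tag{14}$$

Let $U=\|u_0\|$. By (11), $X_p(u_p)=\|u_p\|^2$ and $X_p(u_0)\le U^2$. The triangle inequality for $\sqrt{X_p}$ gives

$$\|u_p\|\le U+\sqrt{X_p(e_p)}. \tag{15}$$

Since $\|e_p\|_T\le U+\|u_p\|+\sqrt{R(e_p)}$, inequalities (14) and (15) imply

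$$\|e_p\|_T\le2U+\sqrt{2\varepsilon_p}\,\|e_p\|_T. \tag{16}$$

*Proof of Lemma 2:* Assume $s\ge1$, and consider $1\le p\le900s$. Then $p\le n/6$ and $\varepsilon_p\le2700c$. By (16), $\|e_p\|_T\le3U$.

Let $\Pi$ denote restriction to $x_1\ge n/3$. Since $\ell_p\le2n/3$, we have $\|\Pi e_p\|^2\le2X_p(e_p)$. As $3\sqrt{5400c}<1/25$, inequality (14) yields

$$\|\Pi e_p\|\le U/25,\qquad \sqrt{R(e_p)}\le U/25. \tag{17}$$

Both bounds also hold for $e_0=0$.

The bounds (17) control $e_s$ away from the deleted edge. To control it near the edge, we find one inexpensive deletion and reflect it. By (10), the $900$ quantities $\|u_{q+s}-u_q\|_T^2$, for $q=0,s,\dots,899s$, sum to $\|e_{900s}\|_T^2\le9U^2$. Fix one such $q$ with $\|u_{q+s}-u_q\|\le U/10$.

Let $S$ be translation by $s$ in the positive direction of the first axis, so that $J_{q+s}=SJ_q$. Then $J_{q+s}(u_{q+s}-u_q)=u_{q+s}-Su_q$. Both $u_q$ and $Su_q$ are thus within $U/10$ of $u_{q+s}$, and

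$$\|u_q-Su_q\|\le U/5. \tag{18}$$

Similarly,

$$J_se_s=u_s-Su_0=e_s-e_q+Se_q+(u_q-Su_q). \tag{19}$$

Let $\Pi'$ denote restriction to $x_1\ge\ell_s$. Because $\ell_s-s\ge n/3$, both $\|\Pi'v\|$ and $\|\Pi'Sv\|$ are at most $\|\Pi v\|$. The reflection $J_s$ exchanges the two sides of $x_1=\ell_s$. By (17)-(19),

$$\|e_s\|_T\le\|\Pi'e_s\|+\|\Pi'J_se_s\|+\sqrt{R(e_s)}\le\frac U{25}+\Big(\frac{3U}{25}+\frac U5\Big)+\frac U{25}=\frac{2U}5 .$$

In particular, $\|u_s\|\ge3U/5$. Finally, (10) gives

$$\tfrac12\|u_s\|^2+R(u_s)=M_0+\|e_s\|_T^2-\tfrac12\|u_s\|^2\le M_0+\Big(\frac4{25}-\frac9{50}\Big)U^2\le M_0.\qquad\square$$

*Proof of Lemma 3:* Give each of the $k-1$ null frequencies the weight $\mu$. The matrix $I-T^{-1}$ has rank at most $k-1$ and eigenvalues below one, so $\varepsilon_1\le k/n<1/2$.

Let $\mu\to\infty$. Since $\|u_0\|^2\le M_0\le\|z_0\|^2$, every limit point of $u_0$ satisfies the null constraints and has norm at most $\|z_0\|$. Hence $u_0\to z_0$ and $M_0\to\|z_0\|^2$. By (10) and (16), $M_1$ stays bounded, so any limit point of $u_1$ satisfies the constraints on $\Omega_1$. Thus $z_1$ exists, and as before $u_1\to z_1$ and $M_1\to\|z_1\|^2$.

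Clearly $\|z_1\|\ge\|z_0\|$. In the limit, (10), (14) and (15) give

$$(\|z_1\|-\|z_0\|)^2\le\frac kn\big(\|z_1\|^2-\|z_0\|^2\big).$$

Therefore $\|z_1\|-\|z_0\|\le\frac kn(\|z_1\|+\|z_0\|)$, which is the claim. $\square$
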